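# The Optimal Approximation Ratio for Planar Minimum Power Cover with a Monotone Submodular Penalty Oracle and Any Fixed Exponent Is Below 7

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimum power cover problem with submodular penalty (SPMPC) on the plane. A sensor of radius $r$ consumes power $c\,r^\alpha$, where $c>0$ and $\alpha\ge1$. The uncovered users incur a normalized monotone submodular penalty, given by a value oracle. Dai obtained an $O(\alpha)$-approximation for this problem. For every fixed $\alpha$ and $\varepsilon>0$, we give a deterministic polynomial-time $(\rho_\alpha+\varepsilon)$-approximation, where $\rho_\alpha$ is the integrality gap of a configuration relaxation. This is best possible: ratio $\rho_\alpha-\varepsilon$ requires exponentially many oracle queries, even with randomization. We prove that $3/2\le\rho_\alpha\le 6.996$ for all $\alpha$, so the problem has a deterministic $7$-approximation for every fixed exponent. When $\alpha$ is not fixed and the disk powers are part of the input, we obtain expected ratio $11.1$ in expected polynomial time.

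**Keywords:** power cover; submodular function; configuration relaxation; approximation algorithm; oracle lower bound

## 1. Introduction

In the minimum power cover problem, $m$ sensors on the plane must serve $n$ users. A sensor that is assigned radius $r$ serves the users within distance $r$ and consumes power $c\,r^\alpha$. The goal is to serve all users with the least total power. Lev-Tov and Peleg [2] gave approximation schemes for the sum of radii, and Charikar and Panigrahy [3] developed a primal dual method for that objective. For the partial version, in which only $k$ users need service, Li et al. [4] obtained ratio $3^\alpha$, and Dai et al. [5] reduced it to $O(\alpha)$.

With a submodular penalty, users may be left uncovered at a price that depends on the whole uncovered set. Liu et al. [6] obtained ratio $5\cdot2^\alpha+1$, even when at least $k$ users must be covered. Liu, Li and Dai [7] gave a $(3^\alpha+1)$-approximation for SPMPC, and a polynomial-time approximation scheme (PTAS) for linear penalties. Dai [1] then proved the ratio

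$$\min_{t\in\{2,3,\dots\}}(t-1)\left(1+2\sin\frac{\pi}{t}\right)^\alpha+1=O(\alpha).$$

Two further bounds follow from general results. Li et al. [8] turn an LP-based $\gamma$-approximation for a covering problem into a $1/(1-e^{-1/\gamma})$-approximation with submodular penalties. One may take $\gamma=3^\alpha$. One may also use the quasi-uniform sampling of Varadarajan [9] and Chan et al. [10], which gives a ratio independent of $\alpha$, but with a large unspecified constant.

We give an algorithm whose ratio is optimal, up to an arbitrarily small $\varepsilon$, for each fixed $\alpha$ in the value oracle model (Theorems 1 and 3). We also show that this optimal ratio is always below $7$. The table compares the explicit guarantees. The entry $3.53$ already follows from [8].

| $\alpha$ | 1 | 2 | 3 | 4 | large |
|---|---|---|---|---|---|
| Dai [1] | 4 | 10 | 28 | about 57 | $O(\alpha)$ |
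| Theorem 1 (fixed $\alpha$) | 3.53 | 7 | 7 | 7 | 7 |

The main new step is to sample entire solutions of a configuration relaxation and to bound the fractional cost of the users they miss (Lemmas 8 and 10). It builds on the counting method of Clarkson and Shor [11], double sampling as in Haussler and Welzl [12], and the sample-and-repair scheme of Chazelle and Friedman [13]. A related count, with test elements added to a random sample, appears in Zhou et al. [14]. We solve the relaxation by approximate separation, as in Carr and Vempala [15]. The lower bound hides a random set in the penalty, following Svitkina and Fleischer [16]. For other submodular problems, such lower bounds have been related to relaxation gaps in [17,18].

Section 2 defines the problem and its relaxations. Section 3 reviews what we need from earlier algorithms. Section 4 presents and analyzes our algorithm, Section 5 proves the matching lower bound, and Section 6 concludes.

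## 2. Preliminary

An instance consists of a set $U$ of $n$ users and a set $S$ of $m$ sensors on the plane, together with a penalty $\pi:2^U\to\mathbb R_+$. The penalty is normalized ($\pi(\emptyset)=0$), monotone and submodular. It is accessed through an oracle that returns $\pi(T)$ for a queried set $T$.

It suffices to consider the set $\mathcal D$ of at most $mn$ closed disks that have a sensor as center and a user on the boundary. The power of $D\in\mathcal D$ is $p(D)=c\,r(D)^\alpha$. For $F\subseteq\mathcal D$, let $p(F)$ be its total power and $U(F)$ the set of users it covers. Then

$$OPT=\min_{F\subseteq\mathcal D}\ p(F)+\pi(U\setminus U(F)).$$

A set $F$ yields a power assignment by keeping the largest disk at each sensor.

Coordinates and penalty values are rational, and their encoding length counts toward the input size. Irrational powers are rounded up to rationals within a factor $1+\varepsilon$. This only adds such factors to our estimates, so we suppress it.

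For $x\in\mathbb R_+^{\mathcal D}$, write $p(x)=\sum_Dp(D)x_D$ and $x(u)=\sum_{D\ni u}x_D$. The integral and fractional costs of covering $X\subseteq U$ are

$$C(X)=\min\{p(F):X\subseteq U(F)\},\qquad L(X)=\min\{p(x):x\ge0,\ x(u)\ge1\ \ \forall u\in X\}.$$

Let $\mathcal P_\pi=\{y\in\mathbb R_+^U:y(T)\le\pi(T)\ \forall T\subseteq U\}$, where $y(T)=\sum_{u\in T}y_u$. For $z\in[0,1]^U$, the Lovász extension of $\pi$ is

$$\hat\pi(z)=\int_0^1\pi(\{u:z_u>\theta\})\,d\theta=\max_{y\in\mathcal P_\pi}y\cdot z.\tag{1}$$

The second equality is classical, and both optimization and separation over $\mathcal P_\pi$ take polynomial time [19]. Hence the *natural relaxation*

$$\min\{p(x)+\hat\pi(z):\ x(u)+z_u\ge1\ \ \forall u\in U,\ \ x\ge0,\ \ z\in[0,1]^U\}\tag{2}$$

can be solved in polynomial time.

We use a stronger relaxation. For a probability distribution $\mu$ on the subsets of $\mathcal D$, and $F\sim\mu$, put

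$$p(\mu)=\mathbb E\,p(F),\qquad x^\mu_D=\Pr[D\in F],\qquad z^\mu_u=\Pr[u\notin U(F)].$$

The *configuration relaxation* is

$$V=\min_\mu\ \mathrm{val}(\mu),\qquad\text{where }\ \mathrm{val}(\mu)=p(\mu)+\hat\pi(z^\mu).\tag{3}$$

Point masses show that $V\le OPT$. The pair $(x^\mu,z^\mu)$ is feasible for (2), and $p(x^\mu)=p(\mu)$. We define $\rho_\alpha$ as the least number such that $OPT\le\rho_\alpha V$ on all instances with exponent $\alpha$. Theorem 1 shows that it is finite.

We use the following published results.

**Lemma 1** ([7]). *Fix $\alpha\ge1$ and $\varepsilon>0$. Given $y\in\mathbb Q_+^U$, a deterministic polynomial-time algorithm finds a set $F$ that minimizes $p(F)+y(U\setminus U(F))$ within a factor $1+\varepsilon$.*

By taking $y$ sufficiently large on $X$ and zero elsewhere, we can also cover any $X\subseteq U$ with power at most $(1+\varepsilon)C(X)$.

**Lemma 2.**

*(a) ([20]) For $k\ge 3$ disks in general position, at most $6k-12$ crossing points of their circles lie on the boundary of their union. In particular, there are at most $6k$ such points for every $k\ge0$.*

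*(b) ([21]) A binomial random variable satisfies $\Pr[\mathrm{Bin}(N,\delta)\ge\lfloor N\delta\rfloor]\ge1/2$.*

## 3. Overview of the Algorithms of [1,7,8]

The algorithm of [7] raises prices $y\in\mathcal P_\pi$, subject to $y(U\cap D)\le p(D)$ for all $D$, until each user lies in a tight disk or a tight penalty set. It scans the tight disks by nonincreasing radius, keeps those that share no user with a disk already kept, and triples their radii. The resulting cost $Z$ is at most $(3^\alpha+1)y(U)$. The algorithm of [1] allows the kept disks to overlap to a bounded extent and enlarges them less.

**Lemma 3.** *We have $V\le Z\le(3^\alpha+1)V$. Moreover, $C(X)\le3^\alpha L(X)$ for all $X\subseteq U$.*

**Proof.** Clearly $V\le OPT\le Z$. For every $\mu$, we have $p(\mu)\ge\sum_uy_u(1-z_u^\mu)$ and $\hat\pi(z^\mu)\ge y\cdot z^\mu$. Thus $y(U)\le V$, which proves the first claim.

For the second claim, run the same procedure on $X$ without the penalty constraints. The tripled disks cover $X$ and have power at most $3^\alpha y(X)$. Weak duality gives $y(X)\le L(X)$. $\square$

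The method of [8] chooses the rejected users by a threshold. For $z\in[0,1]^U$, define

$$X_\theta=\{u:z_u\le\theta\},\qquad\Theta=\{-1\}\cup\{z_u:u\in U\},\qquad \Phi(z)=\min_{\theta\in\Theta}\ C(X_\theta)+\pi(U\setminus X_\theta).$$

Every set $X_\theta$ with $\theta\in\mathbb R$ already occurs for some $\theta\in\Theta$. Since $\pi$ is monotone, $OPT\le\Phi(z)$.

**Lemma 4** (after [8]). *Let $0<\beta<1$, and suppose that $C(X_\theta)\le f(\theta)$ for $0<\theta\le\beta$, with $f$ integrable. Then*

$$\Phi(z)\le\frac1\beta\int_0^\beta f(\theta)\,d\theta+\frac{\hat\pi(z)}\beta.$$

*In particular, if $C(X)\le\gamma L(X)$ for all $X$, and $(x,z)$ is feasible for (2), then*

$$\Phi(z)\le\frac{p(x)+\hat\pi(z)}{1-e^{-1/\gamma}}.$$

**Proof.** For the first claim, average over $\theta\in(0,\beta]$ and use (1). For the second, note that $x/(1-\theta)$ fractionally covers $X_\theta$. Take $f(\theta)=\gamma p(x)/(1-\theta)$ and $\beta=1-e^{-1/\gamma}$. $\square$

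## 4. An Improved Threshold Algorithm

We begin with a geometric lemma. Let $\mathcal A$ be a finite family of disks from $\mathcal D$, in which repeated disks count as different members. The *trace* of a user is the set of members containing that user. A *cell* is a nonempty trace, and $\mathcal C(\mathcal A)$ is the set of distinct cells. Let $p_{\min}(\sigma)$ be the least power of a member of the cell $\sigma$.

**Lemma 5.** *For $0<q<1$, let $\kappa(q)=\dfrac{3+q+2q^2}{1-q}$. Then*

$$\sum_{\sigma\in\mathcal C(\mathcal A)}q^{|\sigma|}\,p_{\min}(\sigma)\le\kappa(q)\,p(\mathcal A).$$

**Proof.** We first prove the unweighted bound

$$\sum_{\sigma\in\mathcal C(\mathcal A)}q^{|\sigma|}\le\kappa(q)|\mathcal A|.\tag{4}$$

Enlarge and perturb the members slightly, without changing any trace. We may then assume that no user lies on a circle, no two circles coincide or are tangent, no three share a point, and no circle has a horizontal tangent at a crossing point.

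For a crossing point $v$, let $j(v)$ be the number of members that contain $v$ in their interior. Keep each member independently with probability $1-q$. With probability $(1-q)^2q^{j(v)}$, the point $v$ is a crossing of two kept circles and lies on the boundary of the union of the kept disks. Lemma 2(a) therefore gives

$$\sum_vq^{j(v)}\le\frac{6|\mathcal A|}{1-q}.$$

For each cell $\sigma$, choose a face of the arrangement of circles that contains a user with trace $\sigma$. These faces are distinct and bounded. Charge $q^{|\sigma|}$ to a lowest point of the closure of the face, and again to a highest point.

A charged point that is not a crossing is the bottom or top of a circle. It is charged only by the face just inside that circle, and so receives at most $q$.

Four sectors meet at a crossing $v$. Only the sector between the two rising arcs can have $v$ as a lowest point, and only the opposite sector can have $v$ as a highest point. These two sectors lie in $j(v)$ and $j(v)+2$ members in some order, or both lie in $j(v)+1$ members. Thus $v$ receives at most $(1+q^2)q^{j(v)}$. Altogether,

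$$2\sum_\sigma q^{|\sigma|}\le\frac{6(1+q^2)}{1-q}|\mathcal A|+2q|\mathcal A|,$$

which is (4).

Finally, let $\mathcal A_t$ consist of the members of power greater than $t$. The cells of $\mathcal A$ with $p_{\min}(\sigma)>t$ are distinct cells of $\mathcal A_t$. Apply (4) to $\mathcal A_t$ and integrate over $t\ge0$. $\square$

Our algorithm has three stages. The first approximately solves the configuration relaxation. The second covers each threshold set by Lemma 1. The third returns the cheapest of these solutions.

> **Algorithm 1** Configuration Threshold Algorithm
>
> **Input:** An instance $(U,S,p,\pi)$ and $0<\varepsilon\le1$.
> **Output:** A disk set $F$ and a rejected set $R$.
>
> 1. Run the algorithm of [7]. If its cost is zero, return its solution.
> 2. Compute $\mu$ with $\mathrm{val}(\mu)\le(1+\varepsilon)^2V$, and set $z:=z^\mu$.
> 3. For each $\theta\in\Theta$, compute a cover $F_\theta$ of $X_\theta$ with $p(F_\theta)\le(1+\varepsilon)C(X_\theta)$.
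> 4. Let $F$ be a set $F_\theta$ that minimizes $p(F_\theta)+\pi(U\setminus U(F_\theta))$. Output $F$ and $R:=U\setminus U(F)$.

**Example.** Take $c=1$ and a regular hexagon of side $1$. Place sensors at three alternate vertices, users at the other three vertices, and a user $u_0$ at the center. Set $\pi(T)=2$ if $u_0\in T$, and $\pi(T)=1$ for every other nonempty $T$.

Each sensor covers $u_0$ and two other users with power $1$, or all four users with power $2^\alpha\ge2$. Hence $OPT=2$. If $\mu$ selects one of the three unit disks uniformly at random, then $z_{u_0}=0$ and $z_u=1/3$ for the other users. The threshold sets are $\emptyset$, $\{u_0\}$ and $U$, and each gives cost $2$, whereas $\mathrm{val}(\mu)=4/3$. These costs vary continuously when the coordinates are approximated by rationals. Therefore

$$\rho_\alpha\ge3/2\qquad\text{for all }\alpha\ge1.\tag{5}$$

**Lemma 6.** *For fixed $\alpha$ and $\varepsilon$, Algorithm 1 runs in deterministic polynomial time.*

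**Proof.** Only Step 2 needs an argument. For $t>0$, run the ellipsoid method on

$$Y_t=\{y\in\mathcal P_\pi:\ p(F)+y(U\setminus U(F))\ge t\ \ \forall F\subseteq\mathcal D\}.$$

Given $y$, first separate over $\mathcal P_\pi$. If $y\in\mathcal P_\pi$, apply Lemma 1. If the returned set has value below $t$, use its violated constraint. Otherwise, *abort*. By (1), every $y\in\mathcal P_\pi$ satisfies $\min_F[p(F)+y(U\setminus U(F))]\le V$. An abort therefore certifies that $t\le(1+\varepsilon)V$.

If there is no abort, the ellipsoid method produces an infeasible subsystem of polynomial size [19]. Let its constraints be indexed by disk sets $F\in\mathcal F$ and user sets $T\in\mathcal T$. Then the linear program

$$\max\{t':\ t'\le p(F)+y(U\setminus U(F))\ \ \forall F\in\mathcal F,\quad y(T)\le\pi(T)\ \ \forall T\in\mathcal T,\quad y\ge0\}$$

has value below $t$. Solving its dual gives a distribution $\mu$ on $\mathcal F$ and numbers $\zeta_T\ge0$ with

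$$\sum_{T\ni u}\zeta_T\ge z_u^\mu\quad\forall u\in U,\qquad p(\mu)+\sum_T\zeta_T\pi(T)<t.$$

For all $y\in\mathcal P_\pi$ we have $y\cdot z^\mu\le\sum_T\zeta_Ty(T)\le\sum_T\zeta_T\pi(T)$. Thus $\mathrm{val}(\mu)<t$. In particular, every run with $t\le V$ aborts.

Try $t_i=(1+\varepsilon)^{2-i}Z$ for $i=0,1,2,\dots$. By Lemma 3, the run for $t_0$ does not abort, and the first abort occurs at some $i=O(\alpha/\varepsilon)$. The preceding run gives $\mathrm{val}(\mu)<t_{i-1}=(1+\varepsilon)t_i\le(1+\varepsilon)^2V$. $\square$

The next lemma shows that, in the worst case, restricting to threshold sets loses nothing beyond the integrality gap.

**Lemma 7.** *Every distribution $\mu$ satisfies $\Phi(z^\mu)\le\rho_\alpha\,\mathrm{val}(\mu)$.*

**Proof.** Write $z=z^\mu$. Define a new penalty by $\pi'(\emptyset)=0$ and

$$\pi'(T)=\max_{v\in T}\ \pi(\{u:z_u\ge z_v\}).$$

As a maximum of nonnegative element weights, $\pi'$ is monotone and submodular. It agrees with $\pi$ on every set $\{u:z_u>\theta\}$. Hence $\mu$ has the same value for both penalties, and the instance with penalty $\pi'$ has a solution $F$ of cost at most $\rho_\alpha\mathrm{val}(\mu)$.

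Let $T=U\setminus U(F)$. If $T=\emptyset$, put $\theta=\max\Theta$. Otherwise, let $\theta$ be the largest element of $\Theta$ below $\min_{v\in T}z_v$. In both cases $F$ covers $X_\theta$ and $\pi'(T)=\pi(U\setminus X_\theta)$. Thus $\Phi(z)\le p(F)+\pi'(T)$. $\square$

It remains to bound $\rho_\alpha$. We sample several whole disk sets from $\mu$, together with some individual disks, and estimate the fractional cost of the users that remain uncovered. We use the convention $0^0=1$.

**Lemma 8.** *Let $\mu$ be a distribution, $\lambda\in\mathbb R_+^{\mathcal D}$ and $0<q<1$. Let $\ell,h\ge0$ be integers and $N=\ell+h$. For a user $u$, let $d_u$ be the number of disks of $F\sim\mu$ that contain $u$, and put*

$$a_u=\Pr[d_u=0],\qquad b_u=\mathbb E\big[q^{d_u}\mathbf 1[d_u\ge1]\big].$$

*Suppose that $W>0$ and that every user $u$ of a set $X\subseteq U$ satisfies*

$$e^{q\lambda(u)}\sum_{k=0}^h\binom Nk b_u^k\,a_u^{h-k}-1\ \ge\ W.\tag{6}$$

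*Draw $F_1,\dots,F_\ell$ from $\mu$, and let $P$ contain each $D\in\mathcal D$ with probability $1-e^{-\lambda_D}$, all independently. Let $K$ be the set of users of $X$ covered by none of $F_1,\dots,F_\ell,P$. Then*

$$\mathbb E\,L(K)\le\frac{\kappa(q)}W\big(N\,p(\mu)+p(\lambda)\big).$$

**Proof.** Draw $h$ further independent sets $F_{\ell+1},\dots,F_N$ from $\mu$. For $B\subseteq\mathcal D$, let $\mathcal A(B)$ be the disjoint union of $F_1,\dots,F_N$ and $B$, so that each member is labeled by the set it comes from. For a cell $\sigma$, let $k(\sigma)$ be the number of indices $i\le N$ such that $\sigma$ has a member from $F_i$. Define

$$\omega(Q)=\prod_{D\in Q}(e^{\lambda_D}-1)\quad(Q\subseteq\mathcal D),\qquad w_k=\binom Nk\Big/\binom hk\quad(0\le k\le h),$$

and let $w_k=0$ for $k>h$.

For $Q\subseteq\mathcal D\setminus P$, let $\Sigma(P,Q)$ be the set of cells of $\mathcal A(P\cup Q)$ that contain every member from $Q$ and no member from $P,F_1,\dots,F_\ell$. In each cell $\sigma$ fix a member of least power, and let $D(\sigma)$ be the underlying disk. Set

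$$x'_D=\frac1W\ \mathbb E_{F_{\ell+1},\dots,F_N}\sum_{Q\subseteq\mathcal D\setminus P}\omega(Q)\sum_{\substack{\sigma\in\Sigma(P,Q)\\ D(\sigma)=D}}w_{k(\sigma)}\,q^{|\sigma|}.$$

The vector $x'$ depends only on $P,F_1,\dots,F_\ell$. We show that it fractionally covers $K$ and then bound its expected cost.

*Feasibility.* Fix $u\in K$, and let $\mathcal D_u$ be the set of disks containing $u$. This set is disjoint from $P$. For each $Q\subseteq\mathcal D_u$, consider the trace $\sigma$ of $u$ in $\mathcal A(P\cup Q)$. If $\sigma$ is nonempty, then $\sigma\in\Sigma(P,Q)$ and $u\in D(\sigma)$, so it contributes to $x'(u)$. The trace can be empty only for $Q=\emptyset$, and then $\omega(Q)w_0q^0=1$.

We include this empty term, subtract $1$ for it, and split the expectation according to which of the $h$ further sets cover $u$. This gives

$$Wx'(u)\ \ge\ \Big(\sum_{Q\subseteq\mathcal D_u}\omega(Q)q^{|Q|}\Big)\Big(\sum_{k=0}^h\binom hk b_u^ka_u^{h-k}w_k\Big)-1.$$

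The first factor equals $\prod_{D\ni u}(1-q+qe^{\lambda_D})$, which is at least $e^{q\lambda(u)}$ by convexity. The second factor is the sum in (6). Hence $x'(u)\ge1$, and $L(K)\le p(x')$.

*Cost.* For disjoint $A,Q\subseteq\mathcal D$, we have

$$\Pr[P=A]\,\omega(Q)=\Pr[P=A\cup Q].$$

Fix $B\subseteq\mathcal D$ and a cell $\sigma$ of $\mathcal A(B)$ with no member from $F_1,\dots,F_\ell$. Exactly one partition $B=A\cup Q$ has $\sigma\in\Sigma(A,Q)$, namely the one in which $Q$ consists of the members of $\sigma$ from $B$. Regrouping the terms by $B=A\cup Q$ therefore yields

$$W\,\mathbb E\,p(x')=\mathbb E\sum_{\sigma\in\mathcal C(\mathcal A(P))}\mathbf 1[\sigma\text{ has no member from }F_1,\dots,F_\ell]\ w_{k(\sigma)}\,q^{|\sigma|}\,p_{\min}(\sigma).$$

The sets $F_1,\dots,F_N$ are exchangeable and independent of $P$. The right side is thus unchanged if we replace $\{1,\dots,\ell\}$ by an independent, uniformly random $\ell$-subset of $\{1,\dots,N\}$. For $k\le h$, this subset avoids $k$ given indices with probability

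$$\binom{N-k}{\ell}\Big/\binom N\ell=\binom hk\Big/\binom Nk=\frac1{w_k}.$$

For $k>h$ the probability is zero. Lemma 5 now gives

$$W\,\mathbb E\,p(x')\le\mathbb E\sum_{\sigma\in\mathcal C(\mathcal A(P))}q^{|\sigma|}p_{\min}(\sigma)\le\kappa(q)\,\mathbb E\,p(\mathcal A(P))\le\kappa(q)\big(Np(\mu)+p(\lambda)\big).\qquad\square$$

We first apply Lemma 8 with individual disks only. Put $\gamma_0=180/17<10.59$.

**Lemma 9.** *For every $X\subseteq U$, a randomized algorithm finds, in expected polynomial time, a cover of $X$ with expected power at most $\gamma_0L(X)$. In particular, $C(X)\le\gamma_0L(X)$.*

**Proof.** Compute an optimal fractional cover $x$ of the remaining users. Select each disk independently with probability $\min\{1,9x_D\}$, and delete the users that become covered. Repeat until no user remains. A user survives a round with probability at most $e^{-9}$, so the expected number of rounds is $O(\log(n+1))$.

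A round that starts with user set $Y$ spends at most $9L(Y)$ in expectation. Apply Lemma 8 to $Y$ with

$$\ell=h=0,\qquad\lambda=9x,\qquad q=8/9,\qquad W=e^8-1.$$

Here $\kappa(q)=443/9$. Since $\min\{1,9x_D\}\ge1-e^{-9x_D}$, the selected set can be coupled to contain $P$. As $L$ is monotone, the set $Y'$ of surviving users satisfies

$$\mathbb E\,L(Y')\le\frac{443}{e^8-1}L(Y)\le\frac3{20}L(Y).$$

The total expected power is at most $9L(X)\sum_{i\ge0}(3/20)^i=\gamma_0L(X)$. $\square$

Sampling whole disk sets gives a better bound for the users that $\mu$ rarely misses.

**Lemma 10.** *Let $\mu$ be a distribution, $0<\delta\le0.144$, and $X=\{u:z^\mu_u\le\delta\}$. Then*

$$C(X)\le(6+144\,\delta^2)\,p(\mu).$$

**Proof.** Write $x=x^\mu$. We apply Lemma 8 with

$$\ell=6,\quad N=\lceil6/\delta\rceil,\quad h=N-6,\quad\xi=11\delta^3,\quad q=e^{-\xi},\quad\tau=70.2\,\delta^2,\quad\lambda=\tau x.$$

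Since $\delta^3<0.003$, we have $\xi<0.033$ and $e^\xi<1.034$. Also,

$$\frac h{1-\delta}\le\frac{6-5\delta}{\delta(1-\delta)}\le\frac{6.17}\delta.$$

As $11\cdot6.17\cdot1.034<70.2$, it follows that

$$q\tau\ge\frac{\xi h}{1-\delta}.\tag{7}$$

To verify (6), we use the identity

$$G(a,b):=\sum_{k=0}^h\binom Nkb^ka^{h-k}=6\binom N6\int_0^1t^5\big(b+a(1-t)\big)^h\,dt.\tag{8}$$

It follows by expanding the power and using $\int_0^1t^5(1-t)^{h-k}dt=5!\,(h-k)!/(N-k)!$.

Fix $u\in X$, so that $a_u\le\delta$, and fix $t\in[0,1]$. Let $\psi=1-t$ if $d_u=0$, and $\psi=1$ otherwise. Then $\mathbb E\psi=1-a_ut$ and $\mathbb E[\psi d_u]=x(u)$. Jensen's inequality with weight $\psi$ gives

$$b_u+a_u(1-t)=\mathbb E[\psi q^{d_u}]\ge(1-a_ut)\,q^{x(u)/(1-a_ut)}\ge(1-\delta t)\,q^{x(u)/(1-\delta)}.$$

Substitute this into (8), and note that $1-\delta t=(1-\delta)+\delta(1-t)$. We obtain

$$G(a_u,b_u)\ge q^{hx(u)/(1-\delta)}\,G(\delta,1-\delta).$$

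Since $N\delta\ge6$, Lemma 2(b) gives

$$G(\delta,1-\delta)=\delta^{-6}\Pr[\mathrm{Bin}(N,\delta)\ge6]\ge\tfrac12\delta^{-6}.$$

By (7), $e^{q\tau x(u)}q^{hx(u)/(1-\delta)}\ge1$. The left side of (6) is therefore at least $\frac12\delta^{-6}-1$, and we may take $W=0.4999\,\delta^{-6}$.

Next, the inequalities $\xi-\xi^2/2\le1-q\le\xi$ imply

$$\kappa(q)=\frac6{1-q}-5+2(1-q)\le\frac6\xi+\frac6{2-\xi}-5+2\xi\le\frac6\xi.$$

Moreover, $N+\tau\le(6+\delta+70.2\,\delta^3)/\delta\le6.36/\delta$. Since $p(\lambda)=\tau p(\mu)$, Lemma 8 yields

$$\mathbb E\,L(K)\le\frac6{11\delta^3}\cdot\frac{6.36}\delta\cdot\frac{\delta^6}{0.4999}\,p(\mu)\le6.94\,\delta^2p(\mu).$$

The sets $F_1,\dots,F_6,P$ together with an optimal cover of $K$ cover $X$. By Lemma 9,

$$C(X)\le(6+\tau)p(\mu)+\gamma_0\,\mathbb E\,L(K)\le\big(6+70.2\,\delta^2+73.5\,\delta^2\big)p(\mu).\qquad\square$$

**Theorem 1.** *For every $\alpha\ge1$,*

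$$\frac32\ \le\ \rho_\alpha\ \le\ \min\left\{6.996,\ \frac1{1-e^{-3^{-\alpha}}}\right\}.$$

*For every fixed $\alpha\ge1$ and $\varepsilon>0$, the SPMPC problem on the plane has a deterministic polynomial-time $(\rho_\alpha+\varepsilon)$-approximation algorithm. In particular, it has a deterministic polynomial-time $7$-approximation algorithm for every fixed $\alpha$.*

**Proof.** The lower bound is (5). Let $\mu$ be optimal for (3). Lemmas 4 and 10, with $\beta=0.144$, give

$$OPT\le\Phi(z^\mu)\le(6+48\beta^2)\,p(\mu)+\frac{\hat\pi(z^\mu)}\beta\le6.996\,V.$$

Lemmas 3 and 4, applied to $(x^\mu,z^\mu)$, give the other upper bound.

Algorithm 1 returns a feasible solution, and it runs in polynomial time by Lemma 6. Now let $\mu$ be the distribution it computes. Since $\pi$ is monotone, the output costs at most $(1+\varepsilon)\Phi(z^\mu)$. By Lemma 7, this is at most

$$(1+\varepsilon)\rho_\alpha\,\mathrm{val}(\mu)\le(1+\varepsilon)^3\rho_\alpha V\le(1+\varepsilon)^3\rho_\alpha\,OPT.$$

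Rescaling $\varepsilon$ completes the proof. $\square$

The degree of the running time of Algorithm 1 may depend on $\alpha$, through Lemma 1. This dependence can be removed at the price of a larger constant.

**Theorem 2.** *Let $\alpha\ge1$ be arbitrary, and let the powers $p(D)$ be part of the input. The SPMPC problem on the plane has a randomized algorithm with expected polynomial running time and expected cost at most $11.1\,OPT$.*

**Proof.** Compute an optimal solution $(x,z)$ of (2). Cover each $X_\theta$, $\theta\in\Theta$, by Lemma 9, and return the cheapest solution. For every $0\le\theta<1$, the expected cost is at most

$$\frac{\gamma_0\,p(x)}{1-\theta}+\pi(U\setminus X_\theta).$$

Averaging over $\theta$ as in Lemma 4 bounds the expected cost by $OPT/(1-e^{-17/180})\le11.1\,OPT$. $\square$

## 5. A Matching Lower Bound

The following theorem needs no complexity assumption. It also holds for algorithms that use unlimited computation between queries.

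**Theorem 3.** *Fix $\alpha\ge1$ and $0<\varepsilon<1$. There is a constant $c_0>0$ such that no randomized algorithm making at most $e^{c_0n}$ value queries has expected cost at most $(\rho_\alpha-\varepsilon)OPT$ on all planar instances with exponent $\alpha$.*

**Proof.** Choose a base instance with $n_0$ users and optimum $OPT_0>0$, and a distribution $\mu$ with rational probabilities, such that $OPT_0>(\rho_\alpha-\varepsilon)\mathrm{val}(\mu)$. Choose a rational $\delta\in(0,1)$ so small that

$$(1-\delta)^2\,OPT_0>(\rho_\alpha-\varepsilon)\big(\mathrm{val}(\mu)+\delta\pi(U)\big).\tag{9}$$

Let $\theta_1<\dots<\theta_J$ be the distinct entries of $z^\mu$. Put $U_0=\emptyset$, and for $1\le j\le J$ put

$$U_j=\{u:z_u^\mu\le\theta_j\},\qquad g_j=\pi(U\setminus U_{j-1})-\pi(U\setminus U_j)\ge0.$$

By telescoping and (1),

$$\sum_{j>i}g_j=\pi(U\setminus U_i),\qquad\sum_jg_j\theta_j=\hat\pi(z^\mu).\tag{10}$$

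*Construction.* Take $M$ translated copies of the users and sensors, so that $n=Mn_0$. Place them so far apart that a sensor needs power at least $M\cdot OPT_0$ to reach a user of another copy. Let $\widetilde U_j$ be the union of the copies of $U_j$, and let

$$\varphi_j(T)=\frac{|T\cap\widetilde U_j|}{\delta M}.$$

In each copy, independently draw a disk set from $\mu$. Let $H$ be the set of users missed by the disk set of their own copy. Define two penalties:

$$\pi_0(T)=M\sum_{j=1}^Jg_j\min\{1,\ \varphi_j(T)\},$$

$$\pi_H(T)=M\sum_{j=1}^Jg_j\min\Big\{1,\ \varphi_j(T\setminus H)+\min\{\varphi_j(T\cap H),\ \theta_j+\delta\}\Big\}.$$

Both are normalized, monotone and submodular, because these properties are preserved by nonnegative combinations and by truncation at a nonnegative constant.

*The optimum under $\pi_H$ is small.* The sampled disk sets leave only users of $H$ uncovered, and $\pi_H(H)\le M\sum_jg_j(\theta_j+\delta)$. By (10),

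$$\mathbb E\,OPT(\pi_H)\le M\big(\mathrm{val}(\mu)+\delta\pi(U)\big).\tag{11}$$

*Every solution under $\pi_0$ costs at least $(1-\delta)M\cdot OPT_0$.* This is clear if some sensor reaches another copy. Otherwise, let $T$ be the uncovered set, and let $i\ge0$ be the largest index with $\varphi_i(T)<1$. By (10), the penalty is at least $M\pi(U\setminus U_i)$. More than $(1-\delta)M$ copies of $U_i$ are covered completely, each by its own sensors. The total cost is therefore at least

$$(1-\delta)M\big(C(U_i)+\pi(U\setminus U_i)\big)\ge(1-\delta)M\cdot OPT_0.$$

*A fixed query rarely distinguishes the two penalties.* Fix $T$, and suppose that the $j$-th terms of $\pi_0(T)$ and $\pi_H(T)$ differ. Then

$$\varphi_j(T\cap H)>\theta_j+\delta\qquad\text{and}\qquad\varphi_j(T\setminus H)<1-\theta_j-\delta.$$

Write $t=\varphi_j(T)$. If $t\le1$, the first inequality gives $\varphi_j(T\cap H)>\theta_jt+\delta$. If $t>1$, the second gives

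$$\varphi_j(T\cap H)>t-1+\theta_j+\delta\ge\theta_jt+\delta.$$

Each user of $\widetilde U_j$ lies in $H$ with probability at most $\theta_j$, so $\mathbb E\,\varphi_j(T\cap H)\le\theta_jt$. In both cases, $|T\cap H\cap\widetilde U_j|$ thus exceeds its mean by more than $\delta^2M$. This quantity is a sum of $M$ independent variables with values in $[0,n_0]$. Hoeffding's inequality and a union bound over $j$ give

$$\Pr[\pi_H(T)\ne\pi_0(T)]\le J\exp(-2\delta^4M/n_0^2).\tag{12}$$

*Conclusion.* Put $c_0=\delta^4/n_0^3$, and consider an algorithm that makes at most $e^{c_0n}=\exp(\delta^4M/n_0^2)$ queries. Fix its random bits and run it on $\pi_0$. Its queries and its final uncovered set do not depend on $H$. For large $M$, (12) shows that the two penalties agree on all these sets with probability at least $1-\delta$. In that event, the run on $\pi_H$ returns the same solution at the same cost.

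Averaged over $H$ and the random bits, the cost under $\pi_H$ is therefore at least $(1-\delta)^2M\cdot OPT_0$. By (9) and (11), this exceeds $(\rho_\alpha-\varepsilon)\,\mathbb E\,OPT(\pi_H)$. Hence the claimed guarantee fails for some $H$. $\square$

## 6. Conclusions

For the planar SPMPC problem with a fixed exponent and a monotone submodular penalty oracle, the approximation threshold equals the integrality gap $\rho_\alpha$ of the configuration relaxation. A deterministic polynomial-time algorithm comes arbitrarily close to this threshold, which lies between $3/2$ and $6.996$ for every $\alpha$. This replaces the $O(\alpha)$ ratio of [1] by $7$. We have not determined the numerical value of $\rho_\alpha$, nor shown that the ratio $\rho_\alpha+\varepsilon$ is attainable in polynomial time when $\alpha$ is part of the input.

## References

1. Dai, H. An improved approximation algorithm for the minimum power cover problem with submodular penalty. *Computation* **2022**, *10*, 189.
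2. Lev-Tov, N.; Peleg, D. Polynomial time approximation schemes for base station coverage with minimum total radii. *Comput. Netw.* **2005**, *47*, 489–501.
3. Charikar, M.; Panigrahy, R. Clustering to minimize the sum of cluster diameters. *J. Comput. Syst. Sci.* **2004**, *68*, 417–441.
4. Li, M.; Ran, Y.; Zhang, Z. A primal dual algorithm for the minimum power partial cover problem. *J. Comb. Optim.* **2022**, *44*, 1913–1923.
5. Dai, H.; Deng, B.; Li, W.; Liu, X. A note on the minimum power partial cover problem on the plane. *J. Comb. Optim.* **2022**, *44*, 970–978.
6. Liu, X.; Dai, H.; Li, S.; Li, W. $k$-prize-collecting minimum power cover problem with submodular penalties on a plane. *Sci. Sin. Inform.* **2022**, *52*, 947–959.
7. Liu, X.; Li, W.; Dai, H. Approximation algorithms for the minimum power cover problem with submodular/linear penalties. *Theor. Comput. Sci.* **2022**, *923*, 256–270.
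8. Li, Y.; Du, D.; Xiu, N.; Xu, D. Improved approximation algorithms for the facility location problems with linear/submodular penalties. *Algorithmica* **2015**, *73*, 460–482.
9. Varadarajan, K. Weighted geometric set cover via quasi-uniform sampling. In *Proceedings of STOC*, 2010; pp. 641–648.
10. Chan, T.M.; Grant, E.; Könemann, J.; Sharpe, M. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proceedings of SODA*, 2012; pp. 1576–1585.
11. Clarkson, K.L.; Shor, P.W. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **1989**, *4*, 387–421.
12. Haussler, D.; Welzl, E. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* **1987**, *2*, 127–151.
13. Chazelle, B.; Friedman, J. A deterministic view of random sampling and its use in geometry. *Combinatorica* **1990**, *10*, 229–249.
14. Zhou, M.; Cao, Y.; Zhang, Z. Optimal online hitting set for disks via Delaunay graphs. arXiv:2611.31034, 2026.
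15. Carr, R.; Vempala, S. Randomized metarounding. *Random Struct. Algorithms* **2002**, *20*, 343–352.
16. Svitkina, Z.; Fleischer, L. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM J. Comput.* **2011**, *40*, 1715–1737.
17. Ene, A.; Vondrák, J.; Wu, Y. Local distribution and the symmetry gap: Approximability of multiway partitioning problems. In *Proceedings of SODA*, 2013; pp. 306–325.
18. Elmachtoub, A.N.; Natura, B.; Neuwohner, M. Settling the approximability of submodular facility location. arXiv:2610.18828, 2026.
19. Grötschel, M.; Lovász, L.; Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*; Springer, 1988; Chapters 6 and 10.
20. Kedem, K.; Livne, R.; Pach, J.; Sharir, M. On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles. *Discrete Comput. Geom.* **1986**, *1*, 59–71.
21. Kaas, R.; Buhrman, J.M. Mean, median and mode in binomial distributions. *Stat. Neerl.* **1980**, *34*, 13–18.
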